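# On One-step Estimation of the Hidden Gaussian Process at All Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a vector parameter of a partially observed linear Gaussian system. Kutoyants and Zhou obtained an asymptotically efficient One-step MLE when the two noises have the same small intensity, the horizon is fixed and the initial state is not zero. Here the two intensities, the size of the initial state and the horizon all vary freely. Under regularity and identifiability conditions we find the order of the Fisher information and construct one estimator, computed from a bounded number of Kalman–Bucy filters, which is asymptotically normal and efficient whenever a consistent estimator exists. The bounds are non-asymptotic. For monotone scalar systems they are also uniform over all time profiles of the observation noise.

## 1 Introduction

We observe $X^T=(X_t,\ 0\le t\le T)$, where
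$$dX_t=f(\vartheta,t)Y_t\,dt+\varepsilon\sigma(t)\,dW_t,\qquad X_0=0,\tag{1}$$
and the unobserved state solves
$$dY_t=a(\vartheta,t)Y_t\,dt+\psi\, b(\vartheta,t)\,dV_t,\qquad Y_0=r\,y_0(\vartheta).\tag{2}$$
The Wiener processes $W,V$ are independent, all processes may be vector valued, and $\vartheta$ lies in a bounded open box $\Theta\subset\mathbb R^d$. The known numbers $\varepsilon>0$, $\psi\ge0$, $r\ge0$ and $T$ will be called the *regime*.

Put $\Omega=\varepsilon^2\sigma\sigma^\top$. The conditional mean $m(\vartheta,t)$ of $Y_t$ is given by the Kalman–Bucy filter [14]
$$dm=am\,dt+\gamma f^\top\Omega^{-1}(dX_t-fm\,dt),\qquad \gamma'=a\gamma+\gamma a^\top-\gamma f^\top\Omega^{-1}f\gamma+\psi^2bb^\top,$$
started from $m=ry_0$, $\gamma=0$. A prime stands for $\partial/\partial t$ and a dot for $\partial/\partial\vartheta$. With $M=fm$, the gradient of the log-likelihood $\ell$ and the Fisher information are
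$$\dot\ell(\vartheta)=\int_0^T\dot M^\top\Omega^{-1}(dX_t-M\,dt),\qquad \mathrm I(\vartheta)=\mathbf E_\vartheta\int_0^T\dot M^\top\Omega^{-1}\dot M\,dt.\tag{3}$$
To maximize $\ell$ one has to run the filter throughout $\Theta$. Fisher's one-step device [2] avoids this by correcting a preliminary estimator $\bar\vartheta$:
$$\vartheta^\star=\bar\vartheta+\mathrm I(\bar\vartheta)^{-1}\dot\ell(\bar\vartheta).\tag{4}$$

Kutoyants and Zhou [12, Theorem 2] proved consistency, asymptotic normality, convergence of moments and efficiency for an estimator of this type. Their system and parameter are scalar, $\psi=\varepsilon\to0$, $T$ and $Y_0\ne0$ are fixed, and $f(\vartheta,0)$, $\dot f(\vartheta,0)$ stay away from zero.

Other asymptotics have been treated one at a time: $T\to\infty$ in [6], [8], $\varepsilon\to0$ with fixed $\psi$ in [5], [9], and unequal small noises in [7], where a one-step procedure is outlined for $\psi=\varepsilon^\delta$, $1/5<\delta<1/3$. A two-dimensional parameter is considered in [10] for $\psi=\varepsilon$, with a fixed learning interval whose information is lost. See also the monograph [11].

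Our aim is to remove the choice of asymptotics. We attach to each coordinate $\vartheta_i$ an explicit number $n_i$ and prove the four conclusions of [12, Theorem 2] with errors controlled by $n=\min n_i$ alone. If $n$ stays bounded, no estimator is consistent. For instance, in the model of [12] with smooth coefficients and non-vanishing $f,b$, we obtain on compact subsets of $\Theta$
$$\Big|\mathrm I(\vartheta)\,\mathbf E_\vartheta(\vartheta^\star-\vartheta)^2-1\Big|\le\frac Cn,\qquad n=\frac{r^2}{\varepsilon(\varepsilon+\psi)}+\frac{T\psi^4}{\varepsilon(\varepsilon+\psi)^3},\tag{5}$$
for $n\ge n_0$, with $C,n_0$ free of $\varepsilon,\psi,r$. For stable systems the theorem is uniform in $T$ too. We know of no earlier result for (1)–(2) that is uniform over regimes.

We work with covariance operators and do not need the asymptotics of the Riccati equation. Such calculations are familiar from volatility estimation under measurement errors [4], [16]. Non-asymptotic likelihood expansions in general models are developed in [17].

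## 2 Preliminary estimator

Let $\Phi(\vartheta,t,u)$ be the fundamental matrix of $y'=ay$, and set
$$s(\vartheta,t)=f(\vartheta,t)\Phi(\vartheta,t,0)y_0(\vartheta),\qquad Ag(t)=f(\vartheta,t)\int_0^t\Phi(\vartheta,t,u)b(\vartheta,u)g(u)\,du.$$
The signal $fY$ has mean $rs$ and covariance operator $\psi^2K$, where $K=AA^*$. Put also $s_0(\vartheta)=s(\vartheta,0)$ and $v=fbb^\top f^\top$. We view $s$, $v$ and the kernel of $K$ as $L^2$-valued functions of $\vartheta$.

For a function $g$ of $\vartheta$, let $\chi_i(g)=1$ if $g$ depends on $\vartheta_i$, and $\chi_i(g)=0$ otherwise. With $\rho=\psi/\varepsilon$ define
$$\kappa_1=\frac{r^2}{(\varepsilon+\psi)^2},\qquad \kappa_2=\frac{T\psi^4}{(\varepsilon+\psi)^4},$$
$$n_{i,1}=\kappa_1\chi_i(s)\big(1+\rho\chi_i(s_0)\big),\qquad n_{i,2}=\kappa_2\chi_i(K)\big(1+\rho\chi_i(v)\big).\tag{6}$$
Set $n_i=n_{i,1}+n_{i,2}$, $n=\min n_i$, $\eta=n^{-1/2}$, $N=\operatorname{diag}(\sqrt{n_i})$ and $N_1=\operatorname{diag}(\sqrt{n_{i,1}})$.

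Fix $L\ge1$ and $j\in\{2,3\}$. Write $\Delta$ for the increment between two points of $\bar\Theta$, and $|\Delta\vartheta|_g^2=\sum_i\chi_i(g)(\Delta\vartheta_i)^2$. Call $g$ *identifying* if always $\|\Delta g\|\ge|\Delta\vartheta|_g/L$. Thus $g$ has to determine only those coordinates on which it depends.

We use the *Conditions* $\mathscr A$:

$\mathscr A_1$. *The coefficients are measurable in $t$. The functions $f,a,b,y_0$ have $j$ continuous derivatives in $\vartheta\in\bar\Theta$, and are bounded by $L$ together with them. Moreover $|\sigma^{\pm1}|\le L$, $T\ge1/L$ and $|\Phi(\vartheta,t,u)|\le Le^{-(t-u)/L}$ for $u\le t$.*

$\mathscr A_2$. *If $\rho>L$, then $ff^\top\ge1/L$, $bb^\top\ge1/L$, and $f,b$ are absolutely continuous in $t$, with $f',b'$ as smooth in $\vartheta$ and bounded as in $\mathscr A_1$.*

$\mathscr A_3$. *Unless $\max_i n_{i,1}\le L$, the function $s$ is identifying, and so is $s_0$ if $\rho>L$.*

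$\mathscr A_4$. *Unless $n_{i,2}\le Ln_{i,1}$ for all $i$, the function $T^{-1/2}K$ is identifying, and so is $T^{-1/2}v$ if $\rho>L$.*

For bounded $T$ the bound on $\Phi$ is automatic after enlarging $L$. Below, the constants $c,C,n_0$ depend only on $L$, $\Theta$ and the dimensions, and on a moment order $p$ or a compact $\mathbb K\subset\Theta$ where these occur. **They never depend on the regime.** The sign $\asymp$ means two-sided bounds with such constants.

The integrals $\int g^\top dX$, $g\in L^2[0,T]$, are Gaussian with means $\langle g,rs(\vartheta)\rangle$ and covariance operator $\Gamma_\vartheta=\Omega+\psi^2K(\vartheta)$. Denote the operator norm by $\|\cdot\|$ and the Hilbert–Schmidt norm by $\|\cdot\|_2$. For a function $g$ and an operator $G$ put
$$\|g\|_\Gamma=\|\Gamma^{-1/2}g\|,\qquad \|G\|_\Gamma=\|\Gamma^{-1/2}G\,\Gamma^{-1/2}\|_2.$$
Both norms decrease when $\Gamma$ increases.

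**Proposition 1.** *Assume $\mathscr A$ and let $\Gamma=\Gamma_z$ for any $z\in\bar\Theta$. For $|\alpha|\le j$,*
$$\Gamma_\vartheta\ge c\Gamma,\qquad \pm\partial^\alpha\Gamma_\vartheta\le C\Gamma,\tag{7}$$
$$\|r\partial^\alpha s\|_\Gamma^2\le Cn_{i,1},\qquad \|\partial^\alpha\Gamma_\vartheta\|_\Gamma^2\le Cn_{i,2}\qquad\text{whenever }\alpha_i\ge1.\tag{8}$$
*If $n\ge n_0$, then also*
$$1+\|r\Delta s\|_\Gamma^2\ge c|N_1\Delta\vartheta|^2,\qquad \|r\Delta s\|_\Gamma^2+\|\Delta\Gamma\|_\Gamma^2\ge c|N\Delta\vartheta|^2.\tag{9}$$

**Proof.** For $n\ge3L^2$ at most one of the exemptions in $\mathscr A_3,\mathscr A_4$ applies, and the non-exempt part of each $n_i$ is at least $cn_i$. So (9) follows once we prove
$$\|r\Delta s\|_\Gamma^2\ge c\sum_i n_{i,1}(\Delta\vartheta_i)^2,\qquad \|\Delta\Gamma\|_\Gamma^2\ge c\sum_i n_{i,2}(\Delta\vartheta_i)^2,\tag{10}$$
each under its own identifiability assumption.

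By Duhamel's formula, $|\partial^\alpha\Phi|\le Ce^{-c(t-u)}$. Hence $\|\partial^\alpha s\|\le C$, $\|\partial^\alpha K\|\le C$ and $\|\partial^\alpha K\|_2\le C\sqrt T$. In particular $\Gamma\le C(\varepsilon+\psi)^2$, which gives
$$\|r\Delta s\|_\Gamma\ge c\sqrt{\kappa_1}\,|\Delta\vartheta|_s,\qquad \|\Delta\Gamma\|_\Gamma\ge c\sqrt{\kappa_2}\,|\Delta\vartheta|_K.\tag{11}$$
If $\rho\le L$, then $\Gamma_\vartheta\asymp(\varepsilon+\psi)^2$, and (7), (8), (10) follow. Now let $\rho>L$, so that $\kappa_1\asymp r^2/\psi^2$ and $\kappa_2\asymp T$.

*Comparison of covariances.* Put $Jg(t)=\int_0^te^{-(t-u)}g(u)\,du$. If $w(0)=0$, then $w=J(w+w')$. Therefore $A=JB$, where
$$Bg(t)=fb\,g(t)+(f+f'+fa)\int_0^t\Phi\, b\,g\,du.$$
Thus
$$K=J(v+R)J^*,\qquad v+R=BB^*,\tag{12}$$
and the kernels of $\partial^\alpha R$ are bounded by $Ce^{-c|t-u|}$. A compact multiplication operator vanishes, so $K$ determines both $v$ and $R$. They can therefore depend only on the coordinates on which $K$ depends.

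Given $g$, take $y=f^\top(ff^\top)^{-1}Jg$ and $\tilde g=b^\top(bb^\top)^{-1}(y'-ay)$. Then $B\tilde g=g$ and $\|\tilde g\|\le C\|g\|$, so $BB^*\ge c$. This proves (7) and shows that
$$\Gamma_\vartheta\asymp\Omega+\psi^2JJ^*.\tag{13}$$
For the rest of the proof we may take $\Gamma=\varepsilon^2+\psi^2JJ^*$.

*The mean.* The formula for a solution of minimal norm reads
$$\|g\|^2_{\Omega+\psi^2JJ^*}=\min\big\{\|\Omega^{-1/2}w\|^2+\|q\|^2:\ g=w+\psi Jq\big\}.\tag{14}$$
With $\Omega$ replaced by $\varepsilon^2$, it gives $\|Jq\|_\Gamma\le\|q\|/\psi$ and, for a vector $x$,
$$\psi^2\|xe^{-t}\|_\Gamma^2=\min_{w(0)=x}\big\{\rho^2\|w\|^2+\|w+w'\|^2\big\}\asymp\rho|x|^2.$$
Here $w=xe^{-\rho t}$ gives the upper bound. The lower one comes from $|w(0)|^2\le2\rho\|w\|^2+2\rho^{-1}\|w'\|^2$, valid since $T\ge1/\rho$.

As $s=s_0e^{-t}+J(s+s')$ and $\|\partial^\alpha(s+s')\|\le C$, we obtain the first part of (8) and
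$$\|r\Delta s\|_\Gamma\ge c\sqrt{\kappa_1\rho}\,|\Delta\vartheta|_{s_0}-C\sqrt{\kappa_1}\,|\Delta\vartheta|_s.$$
Adding a large multiple of (11) proves the first part of (10).

*The covariance.* Let $P=\psi^2J^*\Gamma^{-1}J$. Then $0\le P\le1$ and
$$\|\psi^2JGJ^*\|_\Gamma=\|P^{1/2}GP^{1/2}\|_2\le\|G\|_2.\tag{15}$$
We have $P=\rho^2(\lambda^2-d^2/dt^2)^{-1}$ with $\lambda^2=1+\rho^2$ and boundary conditions $w'(0)=w(0)$, $w(T)=0$. Its symmetric kernel is, for $u\le t$,
$$P(t,u)=\frac{\rho^2(\lambda\cosh\lambda u+\sinh\lambda u)\sinh\lambda(T-t)}{\lambda(\lambda\cosh\lambda T+\sinh\lambda T)}\asymp\rho\, e^{-\lambda(t-u)}\big(1-e^{-2\lambda(T-t)}\big).$$
Hence $\int P(t,u)^2du$ is at most $C\rho$, and at least $c\rho$ for $t\le T-1/\rho$. For multiplication by a symmetric matrix function $g$,
$$\|P^{1/2}gP^{1/2}\|_2^2=\iint P(t,u)^2\Big(|g(t)|^2-\tfrac12|g(t)-g(u)|^2\Big)dt\,du.$$
This is at most $C\rho\|g\|_{L^2}^2$, and at least $c\rho\|g\|_{L^2}^2-CT\sup(|g|+|g'|)^2$.

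Taking $g=\partial^\alpha v$ and $g=\Delta v$, and bounding the contribution of $R$ by (15), we obtain the second part of (8) and
$$\|\Delta\Gamma\|_\Gamma\ge c\sqrt{T\rho}\,|\Delta\vartheta|_v-C\sqrt T\,|\Delta\vartheta|_K.$$
Together with (11), this completes (10). ∎

We now construct $\bar\vartheta$. Stochastic integrals depending on a parameter are taken in their continuous versions before an estimator is substituted. All minimizers are measurable and taken over $\bar\Theta$.

Fix a finite $\delta$-net $\mathbb G$ of $\bar\Theta$. The mesh $\delta$ is a small constant, chosen below independently of the regime. Let $\Gamma=\Gamma_{z_0}$ for some $z_0\in\mathbb G$. For $i\le d$ and $z\in\mathbb G$ put
$$g_{iz}=r\Gamma^{-1}\partial_is(z),\qquad S^1_{iz}=\int_0^Tg_{iz}^\top\,dX_t,\qquad e^1_{iz}(\theta)=\langle g_{iz},rs(\theta)\rangle.$$
Let $\check\vartheta$ minimize $\sum_{i,z}(S^1_{iz}-e^1_{iz}(\theta))^2/n_{i,1}$, terms with $n_{i,1}=0$ being omitted. It serves only to centre the data:
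$$\check X_t=X_t-r\int_0^ts(\check\vartheta,u)\,du.$$
Let $S^2_{iz}$ be the $i$th component of the score (3) at $z$, computed for the model with $r=0$ from the path $\check X$. With exact centring, its mean under $\mathbf P_\theta$ would be
$$e^2_{iz}(\theta)=\tfrac12\operatorname{tr}G_{iz}(\Gamma_\theta-\Gamma_z),\qquad G_{iz}=-\partial_i(\Gamma_z^{-1}).$$
Collect the numbers $S^k_{iz}/\sqrt{n_i}$ and $e^k_{iz}(\theta)/\sqrt{n_i}$, $k=1,2$, into vectors $S$ and $e(\theta)$. Define
$$\bar\vartheta=\arg\min_\theta|S-e(\theta)|.\tag{16}$$
The function $e$ does not involve the data, which are filtered only at the points of $\mathbb G$.

Let $\vartheta_0$ be the true value and $\Gamma_0=\Gamma_{\vartheta_0}$. We write $\zeta=O(x)$ if $(\mathbf E_{\vartheta_0}|\zeta|^p)^{1/p}\le C_px$ for every $p$. The process
$$\xi(g)=\int_0^T(\Gamma_0^{-1/2}g)^\top\big(dX_t-rs(\vartheta_0,t)\,dt\big)$$
is a standard white noise. For a symmetric Hilbert–Schmidt operator $G$ with eigenpairs $(\lambda_k,\phi_k)$, put $\xi[G]=\sum\lambda_k(\xi(\phi_k)^2-1)$.

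Two standard facts will be used. First, $\xi(g)+\xi[G]=O(\|g\|+\|G\|_2)$. Second, by Kolmogorov's theorem and rescaling, a field on a box with sides at most $x$ satisfies
$$F(h)-F(h')=O(y|h-h'|)\quad\Longrightarrow\quad\sup_{h,h'}|F(h)-F(h')|=O(xy).\tag{17}$$
We say that $\xi(g)+\xi[G]$ is of *class* $\mathcal Q$ if $\|g\|+\|G\|_2\le C$ and $\|G\|\le C\eta$. Finally, set
$$\mu(\theta)=r\Gamma_0^{-1/2}\big(s(\theta)-s(\vartheta_0)\big),\qquad \Sigma(\theta)=\Gamma_0^{-1/2}\Gamma_\theta\Gamma_0^{-1/2},\qquad \Pi=\Sigma^{-1}.$$

**Theorem 1.** *Assume $\mathscr A$ and $n\ge n_0$. Then $\bar h=N(\bar\vartheta-\vartheta_0)=O(1)$ uniformly in $\vartheta_0\in\Theta$. Uniformly in $\vartheta_0\in\mathbb K$, we have $\bar h=\bar\zeta+O(\eta)$, where the components of $\bar\zeta$ are of class $\mathcal Q$.*

**Proof.** Write $\Delta s$ and $\Delta(\Gamma^{-1})$ as integrals of their derivatives along a segment, and move each point of the segment to the nearest point of $\mathbb G$. By (7) and (8),
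$$\|r\Delta s\|_\Gamma^2\le\sum_i|\Delta\vartheta_i|\max_z|\Delta e^1_{iz}|+C\delta|N_1\Delta\vartheta|^2,$$
$$c\|\Delta\Gamma\|_\Gamma^2\le-\operatorname{tr}\big(\Delta(\Gamma^{-1})\,\Delta\Gamma\big)\le2\sum_i|\Delta\vartheta_i|\max_z|\Delta e^2_{iz}|+C\delta|N\Delta\vartheta|^2.$$
Choose $\delta$ so that (9) absorbs the last terms. Then
$$|N_1\Delta\vartheta|^2\le C+C\sum_{i,z}\frac{(\Delta e^1_{iz})^2}{n_{i,1}},\qquad |N\Delta\vartheta|\le C|\Delta e|.\tag{18}$$

The variables $S^1_{iz}-e^1_{iz}(\vartheta_0)$ are centred Gaussian with variance at most $Cn_{i,1}$. The triangle inequality and (18) give $N_1(\check\vartheta-\vartheta_0)=O(1)$, and hence $\|\mu(\check\vartheta)\|=O(1)$.

Put $G=\Gamma_0^{1/2}G_{iz}\Gamma_0^{1/2}$, so that $\|G\|\le C$ and $\|G\|_2\le C\sqrt{n_i}$. The score of a centred Gaussian model is a quadratic form, and
$$S^2_{iz}-e^2_{iz}(\vartheta_0)=\tfrac12\xi[G]-\xi\big(G\mu(\check\vartheta)\big)+\tfrac12\big\langle\mu(\check\vartheta),G\mu(\check\vartheta)\big\rangle.$$
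By (8) and (17), $\sup_\theta|\xi(G\partial_l\mu(\theta))|=O(\sqrt{n_{l,1}})$ for each $l$. So the last two terms are $O(1)$. It follows that
$$S-e(\vartheta_0)=\zeta+O(\eta),$$
with components of $\zeta$ in $\mathcal Q$. Now $|e(\bar\vartheta)-e(\vartheta_0)|\le2|S-e(\vartheta_0)|$ and (18) yield $\bar h=O(1)$.

Regard $e$ as a function of $h=N(\theta-\vartheta_0)$. Its second derivatives are bounded by $C\eta$ by (8), and its Jacobian $E$ at zero satisfies $|Eh|\asymp|h|$. If $\vartheta_0\in\mathbb K$, the event $\bar\vartheta\in\partial\Theta$ implies $|\bar h|\ge c\sqrt n$, so its probability is at most $C_p\eta^p$ for every $p$. Off this event, the first-order condition in (16) gives $E^\top(\zeta-E\bar h)=O(\eta)$. Take $\bar\zeta=(E^\top E)^{-1}E^\top\zeta$. ∎

**Case of arbitrary $\sigma(\cdot)$.** For monotone scalar systems the observation noise may vary in time by any factor. Consider the *Conditions* $\mathscr B$:

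*The system and the parameter are scalar, and $T\le L$. Condition $\mathscr A_1$ holds, except that $\sigma^{\pm1}$ are merely bounded, by numbers on which no constant may depend. The requirements of $\mathscr A_2$ hold whatever $\rho$ is. The functions $b,y_0$ are free of $\vartheta$, and $f,y_0\ge1/L$. On $\bar\Theta\times[0,T]$, either* (i) *$\dot f\ge1/L$ and $\dot a\ge0$, or* (ii) *$\dot f=0$ and $\dot a\ge1/L$.*

Put $\Gamma_*=\Omega+\psi^2JJ^*$ and $P=\psi^2J^*\Gamma_*^{-1}J$. In place of (6), take
$$\text{(i)}\ \ n_{1,1}=r^2\|1\|_{\Gamma_*}^2,\quad n_{1,2}=\|P\|_2^2;\qquad\quad\text{(ii)}\ \ n_{1,1}=r^2\|t\|_{\Gamma_*}^2,\quad n_{1,2}=1.$$

**Proposition 2.** *Under $\mathscr B$, the bounds (7)–(9), and hence Theorem 1, remain true.*

**Proof.** The arguments for (7) and (12)–(15) did not use the size of $\sigma$.

Suppose $|\phi(t)|+t|\phi'(t)|\le C$. Then $\phi Jq=J(\phi q+\phi'Jq)$, and $\|\phi'Jq\|\le C\|q\|$ by Hardy's inequality. By (14), multiplication by $\phi$ is bounded in $\|\cdot\|_{\Gamma_*}$.

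In case (i), the $\vartheta$-derivatives of $s$ are such multipliers, and $\dot s=s\big(\dot f/f+\int_0^t\dot a\big)\ge c$. So $\Delta s/\Delta\vartheta$ and its reciprocal are such multipliers as well. In case (ii) the same holds after the derivatives and increments of $s$ are divided by $t$. This proves the first parts of (8) and (10).

In case (ii), $v$ is free of $\vartheta$, so (15) gives the second part of (8). For $n\ge2$ we have $n_{1,1}\ge n/2$, and (9) follows.

In case (i), the second part of (8) follows from $\|P^{1/2}GP^{1/2}\|_2\le\|G\|\,\|P\|_2$. Since $\dot v\ge c$ and $\|\dot R\|_2\le C$,
$$\|\Delta\Gamma\|_{\Gamma_*}\ge\big(c\|P\|_2-C\|P\|\big)|\Delta\vartheta|.$$
To remove the negative term, note that
$$\|P\|=\sup_g\frac{\psi^2\|J^*g\|^2}{\psi^2\|J^*g\|^2+\|\varepsilon\sigma g\|^2}.$$
Replacing $g$ by $|g|$ does not decrease this ratio, so we may take $g\ge0$. The kernels satisfy $\dot K(t,u)\ge cK(t,u)\ge c'(JJ^*)(t,u)$ pointwise. Testing $\Delta\Gamma$ on such $g$ gives $\|\Delta\Gamma\|_{\Gamma_*}\ge c\|P\|\,|\Delta\vartheta|$. The two bounds together prove the second part of (10). ∎

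## 3 One-step MLE

Define $\vartheta^\star$ by (4) and (16). This takes one more run of the filter and its derivative. Put
$$Z=\mathrm I(\vartheta_0)^{1/2}(\vartheta^\star-\vartheta_0),\qquad Z_0\sim\mathcal N(0,\mathrm{Id}).$$

**Theorem 2.** *Assume $\mathscr A$ or $\mathscr B$, and let $n\ge n_0$. Then $cN^2\le\mathrm I(\vartheta)\le CN^2$ on $\bar\Theta$, and the following hold uniformly in the regime and in $\vartheta_0\in\Theta$.*

1. *Consistency: $\mathbf E_{\vartheta_0}|\vartheta_i^\star-\vartheta_{0,i}|^p\le Cn_i^{-p/2}$ for all $i$ and $p>0$.*

2. *Normality: for every 1-Lipschitz function $\phi$,*
$$|\mathbf E_{\vartheta_0}\phi(Z)-\mathbf E\phi(Z_0)|\le Cn^{-1/2}.$$

3. *Moments: $\mathbf E_{\vartheta_0}|Z|^p\to\mathbf E|Z_0|^p$ as $n\to\infty$ for all $p>0$, and $|\mathbf E_{\vartheta_0}ZZ^\top-\mathrm{Id}|\le Cn^{-1/2}$. If $j=3$, then*
$$\sup_{\vartheta_0\in\mathbb K}\big|\mathbf E_{\vartheta_0}ZZ^\top-\mathrm{Id}\big|\le\frac Cn.\tag{19}$$

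4. *Efficiency: the limit $d$ of $\mathbf E_{\vartheta_0}|Z|^2$ is optimal. For every estimator $\tilde\vartheta$ and every ball $\mathbb B\subset\Theta$ of radius $\nu$,*
$$\sup_{\vartheta\in\mathbb B}\mathbf E_\vartheta\big|\mathrm I(\vartheta)^{1/2}(\tilde\vartheta-\vartheta)\big|^2\ge d-\frac C{\nu^2n}.\tag{20}$$

**Proof.** We use only (7)–(9) and Theorem 1. Change the variable to $h=N(\theta-\vartheta_0)$, which ranges over a box $\mathbb U\ni0$. Dots, and subscripts of $\mu,\Sigma,\Pi$, now denote derivatives in $h$.

We have $\Sigma\asymp1$, $\mu(0)=0$ and $\Sigma(0)=1$. For $1\le|\alpha|\le j$, (7) and (8) give
$$\|\partial^\alpha\mu\|+\|\partial^\alpha\Sigma\|_2+\|\partial^\alpha\Pi\|_2\le C\eta^{|\alpha|-1},\qquad \|\partial^\alpha\Sigma\|+\|\partial^\alpha\Pi\|\le C\eta^{|\alpha|}.\tag{21}$$
These bounds hold however unequal the $n_i$ are.

Diagonalizing $\Sigma$ and multiplying the one-dimensional densities, we get
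$$\ell(\theta)-\ell(\vartheta_0)=\xi(\Pi\mu)+\tfrac12\xi[1-\Pi]-\mathcal K(h),\qquad \mathcal K=\tfrac12\langle\mu,\Pi\mu\rangle+\tfrac12\operatorname{tr}(\Pi-1-\ln\Pi).\tag{22}$$
The normalized information $\mathcal J=N^{-1}\mathrm IN^{-1}$ has entries
$$\mathcal J_{ik}=\langle\mu_i,\Pi\mu_k\rangle+\tfrac12\operatorname{tr}(\Pi\Sigma_i\Pi\Sigma_k).$$
Letting $\Delta\vartheta\to0$ in (9) shows that $\mathcal J\ge c$. By (21), $|\partial^\alpha\mathcal J|\le C\eta^{|\alpha|}$ for $|\alpha|\le j-1$. This proves the bounds on $\mathrm I$.

By (22), the error $h^\star=N(\vartheta^\star-\vartheta_0)$ equals $\Lambda(\bar h)+D(\bar h)$, where
$$\Lambda(h)=\mathcal J^{-1}\Big(\xi\big(\partial_i(\Pi\mu)\big)-\tfrac12\xi[\Pi_i]\Big)_{i\le d},\qquad D(h)=h-\mathcal J^{-1}\nabla\mathcal K.$$

*The deterministic part.* Direct differentiation, with $\Pi_i=-\Pi\Sigma_i\Pi$, gives
$$(\mathcal JD)_i=\langle\mu_i,\Pi(\dot\mu h-\mu)\rangle-\tfrac12\langle\mu,\Pi_i\mu\rangle-\tfrac12\operatorname{tr}\Pi_i(\dot\Sigma h-\Sigma+1).$$
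Here $\mu=\int_0^1\dot\mu(uh)h\,du$ and $\dot\mu h-\mu=\int_0^1u\,\ddot\mu(uh)[h,h]\,du$, and likewise for $\Sigma-1$. So $D(h)=H(h)[h,h]$ for a bilinear map $H(h)$, and (21) yields
$$|H(h)|\le C\eta,\qquad\text{and, if }j=3,\quad|H(h)-H(0)|\le C\eta^2|h|.\tag{23}$$

*The random part.* By (21) and $\|\mu\|\le C|h|$, the $L^p$-derivatives of $\Lambda$ satisfy
$$\partial^\alpha\Lambda(h)=O\big(\eta^{|\alpha|}(1+\eta|h|)\big),\qquad|\alpha|\le j-1.$$
By (17), the supremum of $|\Lambda(h)-\Lambda(0)|$ over $\mathbb U\cap[-x,x]^d$ is $O(\eta x(1+\eta x))$. Divide by $\eta x^2(1+\eta x)$ and sum over $x=1,2,4,\dots$ Together with (23), this gives a random variable $\Xi=O(1)$ such that, for all $h\in\mathbb U$,
$$|\Lambda(h)+D(h)-\Lambda(0)|\le\Xi\,\eta\,(1+|h|)^2(1+\eta|h|).\tag{24}$$
If $j=3$, the same argument gives
$$|\Lambda(h)-\Lambda(0)-\dot\Lambda(0)h|\le\Xi\,\eta^2(1+|h|)^4.\tag{25}$$
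The entries of $\Lambda(0)$ and $\eta^{-1}\dot\Lambda(0)$ are of class $\mathcal Q$, again by (21).

*Items 1–3.* Theorem 1 and (24) show that $h^\star=\Lambda(0)+O(\eta)$, which proves item 1. The matrix $\mathrm I^{1/2}N^{-1}$ is bounded. Therefore
$$Z=\zeta+O(\eta),\tag{26}$$
where $\zeta$ is the standardized score at $\vartheta_0$. It has identity covariance, and its components $\zeta_i=\xi(g_i)+\xi[G_i]$ are of class $\mathcal Q$.

For such vectors, the bound of Nourdin, Peccati and Réveillac [15, Theorem 3.5] states that, for 1-Lipschitz $\phi$,
$$|\mathbf E\phi(\zeta)-\mathbf E\phi(Z_0)|^2\le\sum_{i,k}\operatorname{Var}\langle g_i+2G_i\xi,\ g_k+G_k\xi\rangle.$$
Each variance is at most $C(\|G_kg_i\|^2+\|G_ig_k\|^2+\|G_iG_k\|_2^2)\le C\eta^2$. With (26), this proves item 2. All moments of $Z$ are bounded, so the first two claims of item 3 follow from item 2 and (26).

Let $j=3$ and $\vartheta_0\in\mathbb K$. By (23), (25) and Theorem 1,
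$$h^\star=\Lambda(0)+\dot\Lambda(0)\bar\zeta+H(0)[\bar\zeta,\bar\zeta]+O(\eta^2).$$
Hence $Z=\zeta+\eta Q+O(\eta^2)$, where each component of $Q$ is a bounded linear combination of products of two variables of class $\mathcal Q$. For such a variable,
$$\big|\mathbf E(\xi(g)+\xi[G])^3\big|=\big|6\langle g,Gg\rangle+8\operatorname{tr}G^3\big|\le C\eta.$$
By polarization, $|\mathbf E\zeta Q^\top|\le C\eta$. This proves (19).

*Item 4.* This is the van Trees argument [3], in the original variable $\vartheta$. Rescale a fixed smooth density to get a density $q$ with compact support in $\mathbb B$ and $\int|\nabla q|^2/q\le C\nu^{-2}$. Let $\mathbb E$ refer to the joint law of $(\vartheta,X^T)$ under this prior. If the risk is finite, integration by parts gives
$$\mathbb E(\tilde\vartheta-\vartheta)^\top(\dot\ell+\nabla\ln q)=d.$$
Since the score is centred, the Cauchy–Schwarz inequality yields
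$$d^2\le\mathbb E\big|\mathrm I^{1/2}(\tilde\vartheta-\vartheta)\big|^2\left(d+\int\frac{\nabla q^\top\mathrm I^{-1}\nabla q}{q}\,d\vartheta\right).$$
The integral is at most $C/(\nu^2n)$, and (20) follows. ∎

The order $1/n$ in (20) is exact. For $dX_t=\vartheta\,dt+\varepsilon\,dW_t$, the minimax value of its left side is $1-(\pi^2+o(1))/(\nu^2\mathrm I)$, by Levit [13] and Bickel [1].

## 4 One-step MLE-process

Let $\bar\vartheta_\tau\in\bar\Theta$ be computed from $X^\tau$, and let $\dot\ell_t$, $\mathrm I^t$ be given by (3) with upper limit $t$. Put
$$\vartheta_t^\star=\bar\vartheta_\tau+\mathrm I^t(\bar\vartheta_\tau)^{-1}\dot\ell_t(\bar\vartheta_\tau),\qquad\tau\le t\le T.$$
The filter is run over the stored segment $X^\tau$ and then continued on-line, so no observation is discarded.

**Proposition 3.**

(a) *Let $\tau\ge T/L$. Suppose that $\mathscr A_1,\mathscr A_2$ hold on $[0,T]$, and that $\mathscr A$ and $n\ge n_0$ hold on $[0,\tau]$, with the same indicators $\chi_i$ on both intervals. If $\bar\vartheta_\tau$ is given by (16), then Theorem 2 holds for $\vartheta_t^\star$ and the horizon $t$, uniformly in $t\in[\tau,T]$.*

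(b) *Suppose the assumptions of Theorem 2 hold for the horizon $t$. Let $\bar\vartheta_\tau$ be any estimator with $N(\bar\vartheta_\tau-\vartheta_0)=O(n^\beta)$ on $\mathbb K$, where $0\le\beta<1/4$. Then items 1–3, except (19), hold on $\mathbb K$ with the remainder $n^{-1/2}$ replaced by $n^{2\beta-1/2}$.*

**Proof.** In (a), Conditions $\mathscr A$ hold on $[0,t]$ with $L^2$ in place of $L$, and the numbers $n_i$ for the horizons $\tau$ and $t$ are comparable. The Gaussian space of $X^\tau$ is a subspace of that of $X^t$, so the class $\mathcal Q$ is preserved. Thus $\bar\vartheta_\tau$ has both properties in Theorem 1.

In (b), inequality (24) gives (26) with remainder $O(n^{2\beta-1/2})$. ∎

The preliminary estimator of [12] on $[0,\varepsilon^\delta]$ has $\beta=\delta/4$. So its short learning intervals, $0<\delta<1$, remain available in the regime considered there.

## 5 On the Existence of Consistent Estimators

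**Theorem 3.** *Consider any sequence of regimes satisfying $\mathscr A$, or of regimes and functions $\sigma$ satisfying $\mathscr B$, with a common $L$. The following are equivalent:*

1. *some estimator is consistent at every point of $\Theta$;*
2. *$n\to\infty$;*
3. *$\vartheta^\star$ is uniformly consistent, asymptotically normal with convergence of all moments, and asymptotically efficient.*

**Proof.** Theorem 2 gives $2\Rightarrow3$, and $3\Rightarrow1$ is clear. If 2 fails, some $n_i$ is bounded along a subsequence. Take two points that differ by $x>0$ in the $i$th coordinate only. Their Kullback–Leibler divergence is $\mathcal K$ in (22). By (7) and (8), which need no lower bound on $n$,
$$\mathcal K\le C\big(\|\mu\|^2+\|\Sigma-1\|_2^2\big)\le Cn_ix^2.$$
For a small fixed $x$, Pinsker's inequality bounds the total variation distance by $1/2$ along the subsequence. Every estimator then errs by at least $x/2$, with probability at least $1/4$, at one of the two points. ∎

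## 6 Two Examples

**Example 1.** Take the scalar model of [12, Theorem 2]. There $T$ is fixed, $b$ and $y_0\ne0$ are known, $\dot f$ is $C^1$ in $t$, and $f(\vartheta,0)$, $\dot f(\vartheta,0)$ stay away from zero. As the proof in [12] requires, the derivatives and $1/\sigma$ are understood to be bounded.

On a short interval $[0,t_0]$, the function
$$\dot s=y_0\Phi(\vartheta,t,0)\Big(\dot f+f\int_0^t\dot a\,du\Big)$$
keeps its sign and stays away from zero. So $s$ and $s_0$ are identifying.

If $\psi=\varepsilon\le1$ and $r=1$, then $\mathscr A_2$ is void and the exemption in $\mathscr A_4$ applies. The hypotheses of [12] therefore imply $\mathscr A$, with $n\asymp\varepsilon^{-2}$. In fact, in this regime nothing is needed at $t=0$. In any dimension, it suffices that $\vartheta\mapsto s(\vartheta)$ and its differential be injective on $\bar\Theta$.

Now add the requirements of $\mathscr A_2$ on $f$ and $b$. Since
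$$\dot v=2f\dot fb^2,\qquad \frac{\dot K(t,u)}{K(t,u)}=\frac{2\dot f(\vartheta,0)}{f(\vartheta,0)}+O(t+u),$$
the functions $v$ and $K$ are identifying too. Theorem 2 then covers all $\varepsilon,\psi,r$, and for $j=3$ it gives (5).

In particular, for $Y_0=0$, which [12] excludes, the estimator is consistent and efficient exactly when $\psi/\varepsilon\to\infty$, however slowly.

**Example 2.** Let
$$dX_t=Y_t\,dt+\varepsilon\,dW_t,\qquad dY_t=-\vartheta_2Y_t\,dt+\psi\vartheta_3\,dV_t,\qquad Y_0=r\vartheta_1,$$
with $\bar\Theta\subset(0,\infty)^3$ and $T\ge1$. The functions $s=\vartheta_1e^{-\vartheta_2t}$, $s_0=\vartheta_1$ and $T^{-1/2}v=T^{-1/2}\vartheta_3^2$ are identifying. For $u\le t$,
$$K(t,u)=k(u)e^{-\vartheta_2(t-u)},\qquad k(u)=\frac{\vartheta_3^2\big(1-e^{-2\vartheta_2u}\big)}{2\vartheta_2}.$$
For each $u\in[1/4,T-1/2]$, the restriction of $K(\cdot,u)$ to $[u,u+1/2]$ determines $(k(u),\vartheta_2)$, and hence $(\vartheta_2,\vartheta_3)$, with a uniform Lipschitz constant. These $u$ fill a set of measure at least $T/4$, so $T^{-1/2}K$ is identifying.

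Thus $\mathscr A$ holds with one $L$ for all regimes, and
$$n_1=\frac{r^2}{\varepsilon(\varepsilon+\psi)},\qquad n_2=\frac{r^2}{(\varepsilon+\psi)^2}+\frac{T\psi^4}{(\varepsilon+\psi)^4},\qquad n_3=\frac{T\psi^4}{\varepsilon(\varepsilon+\psi)^3}.$$
Three parameters are estimated efficiently from one scalar observation whenever these numbers diverge. No relation between their speeds is required.

## 7 Discussion

The price of uniformity is $|\mathbb G|+1$ filters where [12] uses one. Under the exemption in $\mathscr A_4$, which covers the regime of [12], the linear statistics alone satisfy (18). The statistics $S^2_{iz}$ can then be dropped, and one filter is enough.

For large $\rho$, the identifiability conditions call for suitable coordinates. For example, if scalar constants $f$ and $b$ are both unknown, one should use $f$ and $fb$.

Three situations are not covered: a degenerate $b$ with $\psi/\varepsilon\to\infty$, an unstable state equation with $T\to\infty$, and efficient estimation of some coordinates while the numbers $n_i$ of the others stay bounded.
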